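# Bounded and Minimax-Optimal Regret for Decentralized Equilibrium Selection Over Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of learning a welfare-optimal pure equilibrium of an unknown finite game when agents see only their own payoffs and exchange short messages over randomly failing links. For Erdős–Rényi networks, Kiremitci and Sayin obtained expected regret $O(\varepsilon T+\log T)$, where $\varepsilon$ is an exploration rate. We give dynamics whose expected regret is bounded uniformly in the horizon $T$, with no uniqueness, gap or estimation assumption. Suppose that there are $n\ge3$ agents and $N\ge bn\log n$ action profiles, and that once every $\kappa$ stages each link delivers $b$ bits with probability $p$. We show that the minimax regret is $\Theta(\min\{T,\,N+\kappa N/(bnp)\})$, with absolute constants. The dynamics know neither $T$ nor $p$. For large games on an arbitrary connected backbone, we determine the minimax regret up to a factor $O(\log n)$. It is governed by the minimum three-way cut of the backbone.

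## I. INTRODUCTION

A game can have many equilibria with very different welfare. Agents who want to settle on the best one must pool information that none of them holds alone, since each sees only its own payoffs. When they communicate over slow and unreliable links, it is natural to ask how much welfare they must lose while learning, and how much of that loss is due to the network.

The payoff-based rules of [1], [2] select efficient profiles and efficient equilibria without messages, and [3] adds binary messages to weaken their structural conditions. These guarantees are asymptotic. Finite-time bounds, logarithmic in the horizon, were obtained with a reliable one-bit broadcast in [4] for welfare maximization and, up to an exploration offset, in [5] for equilibrium selection.

The closest work is by Kiremitci and Sayin [6]. Their Networked-DOEL dynamics exchange $n\times m$ tables over a fresh $G(n,p)$ graph in each phase. Their Theorem 1 gives expected regret $O(\varepsilon T+\log T)$ with $O(\log T/q_m^2)$ exploration phases, where $q_m=(1-(1-p)^m)^{n-1}$. It assumes a unique optimal equilibrium of a perturbed game, a parameter tuned to the welfare gap, and error-free payoff estimates. For fixed $p<1$ and $m$, the factor $1/q_m^2$ is exponential in $n$. The coefficient of $\log T$ in their proof is also at least quadratic in the number $N$ of profiles.

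We show that both terms of this bound can be removed, and we identify the loss that remains. Our contributions are:

(i) dynamics with expected regret $O(N+\kappa N/(bnp)+\kappa\log n/p)$ at every horizon, which need none of the three assumptions and can run on the tables of [6] with $b=m$ (Theorem 1);

(ii) an extension to every connected backbone with random link drops, a model that [6] simulates but does not analyze (Theorem 2);

(iii) a lower bound for all dynamics, which at low bandwidth matches (i) up to an absolute constant and (ii) up to $O(\log n)$ (Theorem 3 and Corollary 1).

With noisy payoffs our bound acquires a $\log T$ term, whose coefficient does not depend on the network (Corollary 2).

Several ingredients come from earlier work. Communication complexity was used to bound learning time in games in [7], [8]. Coordinated enumeration of profiles appears in [8]–[10], and signaling through actions appears in [11]. We also use the synchronizer of [12], the reduce-scatter pattern of parallel computing [13], and aggregation along packed trees as in [14]. The backbone model is studied in [15] for bandits without strategic coupling, where the network term multiplies $\log T$.

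Two further issues have to be resolved here. First, unreliable links cannot guarantee that agents change actions simultaneously [16], yet an exact optimum may require arbitrarily many changes. We make the total cost of miscoordination summable without knowing $p$. Second, the game is itself a communication channel, so a narrow cut in the network need not be a bottleneck. This is why three-way cuts appear in both the upper and the lower bound.

Section II states the model, and Section III describes the dynamics. The theorems and proofs are in Section IV, followed by examples in Section V and open questions in Section VI.

## II. PROBLEM FORMULATION

There are $n\ge2$ agents. Agent $i$ has a finite action set $A^i$ and a payoff function $u^i:A\to\mathbb R$, where $A=\prod_iA^i$ and $N=|A|$. Given $\epsilon^i\in[0,\infty]$, a profile $a$ is *tolerable* for $i$ if
$$u^i(a)\ge\max_{\tilde a^i\in A^i}u^i(\tilde a^i,a^{-i})-\epsilon^i .$$
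The equilibrium set $A^{\rm eq}_\epsilon$ consists of the profiles that are tolerable for everyone. As in [6], welfare is $\mathrm{SW}(a)=\sum_iw^ig^i(u^i(a))$, with positive weights $w^i$ and increasing maps $g^i$. Its maximum over $A^{\rm eq}_\epsilon$ is $\mathrm{SW}^*$.

Define agent $i$'s welfare share and its range by
$$v^i(a)=w^ig^i(u^i(a))-\min_{a'}w^ig^i(u^i(a')),\qquad r^i=\max_av^i(a).$$
Then $\mathrm{SW}$ and $\sum_iv^i$ differ by a constant. We measure welfare in units such that
$$\sum_ir^i\le1. \tag{1}$$

At stage $t=1,2,\dots$, the agents play $a_t$ and agent $i$ observes $u^i(a_t)$. Stages are grouped into phases of length $\kappa\ge1$. At the end of each phase, every edge of a connected simple graph $H$, the *backbone*, is active with probability $p\in(0,1]$, independently of everything else. An active edge carries one $b$-bit word in each direction, and its endpoints learn that it was active. The complete backbone gives the $G(n,p)$ model of [6].

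Agent $i$ has perfect recall. It knows its index, the stage number, $(n,H,b,\kappa)$, and its own $(A^i,w^i,g^i,\epsilon^i)$. It is not told $p$, the horizon, any payoff function, or the other agents' actions or action sets.

*Remark 1.* In [6], each agent broadcasts an $n\times m$ table over $\{0,1,\varnothing\}$ to its current neighbors. Such a table implements our model with $b=m$. Row $j$ holds the word for agent $j$, and the sender identifies itself by leaving its own row blank. Conversely, a table fits in a word of $2nm$ bits.

The regret of [6] is
$$R_T=T\,\mathrm{SW}^*-\sum_{t=1}^T\mathrm{SW}(a_t).$$
Playing an efficient non-equilibrium profile can make $R_T$ negative. We therefore prove our upper bounds for the stricter quantity
$$L_T=\sum_{t=1}^T\mathrm{loss}(a_t),\qquad \mathrm{loss}(a)=\begin{cases}\mathrm{SW}^*-\mathrm{SW}(a),&a\in A^{\rm eq}_\epsilon,\\ 1,&\text{otherwise.}\end{cases}$$
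By (1), losses lie in $[0,1]$ and $R_T\le L_T\le L_\infty$. Our lower bound is for $R_T$.

Throughout, $\log$ has base 2, and asymptotic notation in our results hides only absolute constants.

## III. OPTIMAL EQUILIBRIUM LEARNING WITH BOUNDED REGRET

We first recall where the two terms in the bound of [6] come from. We then describe the Sweep-and-Refine dynamics, first for Erdős–Rényi networks and then for general backbones.

### A. Networked-DOEL Dynamics

In [6], agents sample profiles at random and test deviations by $\varepsilon$-exploration. They relay randomized content bits and finally commit to their most frequently endorsed actions. Simultaneous exploration perturbs the game being learned, which gives the $\varepsilon T$ term. A wrong commitment is permanent, so its probability must be of order $1/T$, which gives the $\log T$ term.

### B. Sweep-and-Refine Dynamics

Our agents read their payoff functions in one coordinated sweep. They then compute increasingly accurate equilibria $\hat a_1,\hat a_2,\dots$, called *candidates*, and switch between them at common deadlines.

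*Rounds:* Each agent keeps a first-in-first-out queue of bits for each backbone neighbor. When the edge is active, the next $b$ bits are delivered, padded with zeros if the queue runs out. A *frame* is a 1 followed by a string that is self-delimiting or has a length the receiver can compute. Frames are enqueued whole, so padding occurs only between frames and can be discarded.

An agent *begins a round* by enqueuing one frame, possibly with empty content, for each neighbor. It *finishes* the round once it has received that round's frame from every neighbor. Bits that arrive early are stored. Unless we say otherwise, the agent then begins the next round immediately.

In a *sharing*, each agent has a string and everyone learns all the strings. On the complete backbone this takes one round. Otherwise it takes $n-1$ rounds, in which agents forward all the strings they know, labeled by owner. An agent that finishes a sharing knows that everyone has begun it. A *barrier* is a sharing of empty strings.

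*Common Sweep:* The agents first share the numbers $|A^i|$ in a self-delimiting binary code. Each agent numbers its own actions, so this determines a common lexicographic list $\alpha_0,\dots,\alpha_{N-1}$ of the profiles. From then on, agent $i$ plays $\alpha^i_{t\bmod N}$ at stage $t$.

The agents next agree on a time unit, as described below, and pass a barrier. After the barrier, each agent records its next $N$ payoffs before it begins another round. No agent will leave the cyclic schedule until it has heard, directly or through others, that everyone has finished recording. Hence agent $i$ learns $u^i$ exactly, and with it $v^i$, $r^i$ and its tolerable profiles.

*Common Time Unit:* Let $G_e$ be the first phase in which edge $e$ is active, and put $k_e=\lceil\log G_e\rceil$. Both endpoints know $k_e$ after the first round. Fix an edge $e_0$ at agent 1 and a breadth-first tree rooted at agent 1. Using one round per layer, each parent sends $k_{e_0}-k_e$ in signed unary along each tree edge $e$ to its child. Every agent thus learns
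$$\hat G=2^{k_{e_0}},$$
which serves as an estimate of $1/p$. Sending differences keeps these frames short however small $p$ is.

*Candidates:* On the complete backbone, the agents share $\rho^i=(\lfloor nr^i\rfloor+1)/n$. These numbers satisfy $r^i<\rho^i$ and $\sum_i\rho^i\le2$. Split $A$ into fixed blocks $B_1,\dots,B_n$ of size at most $\lceil N/n\rceil$. Each level $\ell=1,2,\dots$ takes two rounds.

1. For every $a\in B_j$, agent $i$ tells agent $j$ whether $a$ is tolerable and sends the $2\ell$-bit integer $\lfloor4^\ell v^i(a)/\rho^i\rfloor$. Agent $j$ computes
$$Q_\ell(a)=4^{-\ell}\sum_i\rho^i\lfloor4^\ell v^i(a)/\rho^i\rfloor. \tag{2}$$
2. Agent $j$ shares a maximizer of $Q_\ell$ over $B_j\cap A^{\rm eq}_\epsilon$ together with its score, or reports that this set is empty.

The candidate $\hat a_\ell$ is the reported profile with the highest score. All ties are broken lexicographically.

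*Deadlines:* Define
$$\Lambda=N+\frac\kappa p\Big(\frac N{bn}+\log n\Big). \tag{3}$$
Let $\hat\Lambda$ be $\Lambda$ with $1/p$ replaced by $\hat G$, and set $D_\ell=2^\ell\lceil\hat\Lambda\rceil$. All agents compute the same deadlines. The stages in $(D_\ell,D_{\ell+1}]$ are reserved for $\hat a_\ell$, even if later candidates are already known.

> **Algorithm 1: Sweep-and-Refine dynamics for agent $i$**
>
> *Set-up*
> 1. Share $|A^i|$ and start playing $\alpha^i_{t\bmod N}$.
> 2. Learn $\hat G$ and compute the deadlines.
> 3. Pass a barrier and record $N$ consecutive payoffs.
>
> *Refinement*
>
> 4. Compute $\hat a_1,\hat a_2,\dots$ in order, without waiting for the deadlines.
>
> *Play at stage $t$, once $\hat a_1$ is known*
>
> 5. If $t\in(D_\ell,D_{\ell+1}]$ for some $\ell\ge1$ and $\hat a_\ell$ is known, play $\hat a^i_\ell$. Otherwise play according to the latest known candidate.

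### C. Dynamics on General Backbones

Let $n\ge3$. For $k\in\{2,3\}$, let $\gamma_k$ be the least number of edges joining different parts, over all partitions of the agents into $k$ non-empty parts. Splitting one vertex off a side of a minimum cut shows that
$$\gamma_2\le\gamma_3\le\gamma_2+n-2\le n\gamma_2. \tag{4}$$
Only $\Lambda$ and the computation of the candidates change. We replace (3) by
$$\Lambda=N\log n+\frac\kappa p\Big(\frac{N\log n}{b\gamma_3}+n^2\log(nN)\Big). \tag{5}$$

*Scores:* Put $q^i_\ell(a)=\lfloor n4^\ell v^i(a)\rfloor$ if $a$ is tolerable for $i$, and $q^i_\ell(a)=-\infty$ otherwise. A sum of scores over any set of agents lies in $\{-\infty,0,\dots,n4^\ell\}$. It therefore fits in $h_\ell=\lceil\log(n4^\ell+2)\rceil$ bits.

*Aggregation:* Suppose that a set $S$ of at least two agents induces a $\gamma$-edge-connected subgraph, with $\gamma\ge1$. Every $2\nu$-edge-connected graph has $\nu$ edge-disjoint spanning trees [17], [18]. The subgraph thus has $\nu\ge\gamma/4$ such trees, which we root at a designated agent.

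Split $A$ into $\nu n$ pieces of size at most $\lceil N/(\nu n)\rceil$, and assign $n$ pieces to each tree. In round $k+n-1-d$, a vertex at depth $d$ sends its parent the sum of its subtree's scores on the tree's $k$th piece. Its children sent their sums one round earlier. After $2n$ rounds, the root knows $\sum_{i\in S}q^i_\ell$ on all of $A$. If $S$ is a singleton, nothing needs to be sent.

In a *plain level*, the scores of all agents are aggregated at agent 1, who shares a maximizer $\hat a_\ell$ of their sum. If $\gamma_3\le2\gamma_2$, every level is plain.

*Bypassing the Minimum Cut:* If $\gamma_3>2\gamma_2$, fix a minimum cut $(S,S')$. Splitting either side gives a partition into three parts. Hence each side is a singleton or has edge connectivity at least $\gamma_3-\gamma_2>\gamma_3/2$. Let $\ell_0=\lceil12\log n\rceil$.

A *witness* for agent $i$ is a triple $(j,a,\tilde a^j)$ such that $j$ is on the other side of the cut and $u^i(a)\ne u^i(\tilde a^j,a^{-j})$. After the sweep, each agent shares a witness or reports that it has none.

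- *Some agent has a witness.* Take the least such $i$, with witness $(j,a,\tilde a^j)$. The two sides aggregate their level-$\ell_0$ scores at $i$ and $j$. Every agent then starts playing its component of $a$ and passes two barriers.

  After the first barrier, $i$ knows that everyone is playing $a$, and it starts reading its payoffs. After the second, $j$ knows that $i$ is reading. Agent $j$ now transmits a 1 followed by the $Nh_{\ell_0}$ bits of its side's sums, playing $\tilde a^j$ for 1 and $a^j$ for 0. Agent $i$ delays its next round until it has decoded these bits, and then shares a maximizer of the total score. Apart from this transmission, agents keep playing $a$ until they learn the maximizer.

- *No agent has a witness.* Changing actions one at a time shows that the payoffs on each side depend only on that side's actions. The same is then true of the scores. Each side aggregates its level-$\ell_0$ scores at its lowest-indexed agent, who shares a maximizing choice of that side's actions. Together, the two choices maximize the total score.

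In both cases, the resulting profile serves as $\hat a_1=\dots=\hat a_{\ell_0}$. All later levels are plain.

## IV. ANALYTICAL RESULTS

We now bound the loss of these dynamics and prove a lower bound for all dynamics. We need one assumption on the game.

**Assumption 1.** *The set $A^{\rm eq}_\epsilon$ is non-empty, and (1) holds.*

Non-emptiness is needed to define regret. Any commonly known bound on $\sum_ir^i$ gives (1) after rescaling. If no bound is known, the agents can share the integers $\lceil r^i\rceil$ after the sweep and rescale then. The regret remains bounded in $T$, with a game-dependent constant.

### A. Erdős–Rényi Networks

**Theorem 1.** *Let the backbone be complete and let Assumption 1 hold. If every agent follows Algorithm 1, then for every $T$,*
$$\mathrm E[R_T]\le\mathrm E[L_\infty]=O\Big(N+\frac{\kappa N}{bnp}+\frac{\kappa\log n}p\Big).$$

The bound is uniform over games, including those with tied optima or arbitrarily small gaps. Since the loss takes finitely many values, it also implies that, almost surely, the agents play an exactly optimal equilibrium at all but finitely many stages.

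*Proof.* Write $\|X\|=(\mathrm E|X|^4)^{1/4}$. The *duration* of a round is the number of stages from the moment all agents have begun it until all have finished it. We first bound this duration.

**Lemma 1.** *On any backbone, let $F$ be the possibly random length of the longest frame in a round. The duration of the round has norm $O\big(\frac\kappa p(\|F\|/b+\log n)\big)$.*

*Proof.* Condition on the history up to the stopping time at which all agents have begun the round. At that time $F$ is determined, and all frames of earlier rounds have been delivered. The round is therefore over once every edge has been active $s=\lceil F/b\rceil$ more times. Let $W$ be the number of phase ends this takes.

The waiting times between activations of an edge are independent geometric variables $G$ with
$$\mathrm E\,e^{pG/2}=\frac p{e^{-p/2}-1+p}\le2.$$
Markov's inequality and a union bound over edges bound the conditional probability of $\{W>x\}$ by $n^22^se^{-px/2}$. Thus $W$ is conditionally dominated by $\frac2p(s\ln2+2\ln n+\mathcal E)$, where $\mathcal E$ is a unit exponential variable. The duration is at most $\kappa W$, and the claim follows. ∎

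The next lemma shows that the first activation of one edge is a good enough time unit.

**Lemma 2.** *We have $\|\max_e|k_e-k_{e_0}|\|=O(\log n)$. For $\Lambda$ as in (3) or (5),*
$$\mathrm E\hat\Lambda\le2\Lambda,\qquad \mathrm E[\hat\Lambda^{-1/2}]\le3\Lambda^{-1/2}.$$

*Proof.* A union bound over phases gives $\Pr(pG_e\le x)\le x$, and Markov's inequality gives $\Pr(pG_e\ge x)\le1/x$. Hence
$$\Pr\big(\max_e|\log(pG_e)|\ge y\big)\le n^22^{-y}.$$
The first claim follows because $|k_e-k_{e_0}|\le1+2\max_{e'}|\log(pG_{e'})|$.

Since $G_{e_0}\le\hat G\le2G_{e_0}$, we have $\mathrm E\hat G\le2/p$, which gives $\mathrm E\hat\Lambda\le2\Lambda$. We also have
$$\mathrm E[(p\hat G)^{-1/2}]\le\int_0^\infty\min\{1,y^{-2}\}\,dy=2.$$
The last claim now follows from $\hat\Lambda\ge\Lambda\min\{1,p\hat G\}$. ∎

The following proposition turns computation times into loss. It accounts for the stages at which agents follow different candidates.

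**Proposition 1.** *Suppose that $\mathrm{loss}(\hat a_\ell)\le2\cdot4^{-\ell}$ for all $\ell$. Suppose also that every agent knows $\hat a_\ell$ by the end of stage $\tau_\ell$, where $\|\tau_\ell\|=O(2^{\ell/6}\Lambda)$. Then $\mathrm E[L_\infty]=O(\Lambda)$.*

*Proof.* The window $(D_\ell,D_{\ell+1}]$ has $D_\ell$ stages. At each of its stages after $\tau_\ell$, all agents play $\hat a_\ell$. Every other stage costs at most 1, so
$$L_\infty\le D_1+\sum_{\ell\ge1}\big[2\cdot4^{-\ell}D_\ell+(\tau_\ell-D_\ell)^+\big]=4\lceil\hat\Lambda\rceil+\sum_{\ell\ge1}(\tau_\ell-D_\ell)^+. \tag{6}$$
We have $(\tau-D)^+\le\tau^{5/4}D^{-1/4}$ for all $\tau\ge0$ and $D>0$. The Cauchy–Schwarz inequality and Lemma 2 therefore give
$$\mathrm E(\tau_\ell-D_\ell)^+\le\|\tau_\ell\|^{5/4}\big(\mathrm E D_\ell^{-1/2}\big)^{1/2}=O\big(2^{5\ell/24}\,2^{-\ell/4}\Lambda\big)=O(2^{-\ell/24}\Lambda).$$
This step does not require $\tau_\ell$ and $D_\ell$ to be independent. Summing over $\ell$ and using $\mathrm E\lceil\hat\Lambda\rceil\le3\Lambda$ proves the claim. ∎

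It remains to verify the two hypotheses. By (2),
$$0\le\sum_iv^i(a)-Q_\ell(a)\le4^{-\ell}\sum_i\rho^i\le2\cdot4^{-\ell}.$$
The candidate $\hat a_\ell$ maximizes $Q_\ell$ over $A^{\rm eq}_\epsilon$, so its loss is at most $2\cdot4^{-\ell}$.

Before level 1 there are four rounds and one pause of $N$ stages. The rounds carry the action counts, the time unit, the barrier and the numbers $\rho^i$. By Lemma 2, their longest frames have norm $O(\log N+\log n)$. Since $\log N\le N/n+\log n$, Lemma 1 shows that the total time for these steps has norm $O(\Lambda)$.

At level $\ell$, the frames of the first round have $O(\ell\lceil N/n\rceil)$ bits. Each score is a multiple of $4^{-\ell}/n$ in $[0,1]$, so the frames of the second round have $O(\ell+\log n+\log N)$ bits. By Lemma 1, both durations have norm $O(\ell\Lambda)$. Minkowski's inequality gives $\|\tau_\ell\|=O(\ell^2\Lambda)=O(2^{\ell/6}\Lambda)$, and Proposition 1 completes the proof of Theorem 1. ∎

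*Remark 2.* Bounded regret is also possible when each agent must send the same single bit to all its neighbors, provided that receivers recognize senders. Use edge $\{i,j\}$ only in phases $k\equiv i+j\pmod n$, and let $G_e$ count these opportunities. Each agent then addresses at most one neighbor per phase. The proof applies with $b=1$ and with $n\kappa$ in place of $\kappa$, and gives $\mathrm E[L_\infty]=O(\kappa(N+n\log n)/p)$.

### B. General Backbones

**Theorem 2.** *Let $n\ge3$, let $H$ be connected, and let Assumption 1 hold. The dynamics of Section III-C satisfy*
$$\mathrm E[L_\infty]=O\Big(\Big(N+\frac{\kappa N}{b\gamma_3p}\Big)\log n+\frac{\kappa n^2\log(nN)}p\Big).$$

*Proof.* We verify the hypotheses of Proposition 1 with $\Lambda$ from (5).

The sum $\sum_iq^i_\ell(a)$ is finite exactly on $A^{\rm eq}_\epsilon$. On that set it falls short of $n4^\ell\sum_iv^i(a)$ by between 0 and $n$. Every maximizer is therefore an equilibrium with loss at most $4^{-\ell}$. A maximizer at level $\ell_0$ also meets this bound for every $\ell\le\ell_0$.

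Every shared string has $O(\log(nN))$ bits. A sharing thus consists of $n-1$ rounds with frames of $O(n\log(nN))$ bits. By Lemma 1, its time has norm $O(\kappa n^2\log(nN)/p)=O(\Lambda)$. Lemmas 1 and 2 give the same bound for distributing the time unit. Hence the whole set-up takes time of norm $O(\Lambda)$.

An aggregation in a $\gamma$-edge-connected subgraph consists of $2n$ rounds with frames of at most $1+h_\ell\lceil N/(\nu n)\rceil$ bits. Since $\nu\ge\gamma/4$ and $h_\ell\ge\log n$, its time has norm
$$O\Big(\frac{\kappa h_\ell}p\Big(\frac N{b\gamma}+n\Big)\Big). \tag{7}$$
Take $\gamma=\gamma_2$ and use $h_\ell=O(\ell\log n)$. Plain level $\ell$ then takes time of norm $O(\ell\Lambda\gamma_3/\gamma_2)$. If $\gamma_3\le2\gamma_2$, this gives $\|\tau_\ell\|=O(\ell^2\Lambda)$, as required.

Now let $\gamma_3>2\gamma_2$. The bypass uses a bounded number of sharings, aggregations with $\gamma>\gamma_3/2$, and at most $1+Nh_{\ell_0}$ stages of signaling. Since $h_{\ell_0}=O(\log n)$, (7) gives $\|\tau_\ell\|=O(\Lambda)$ for $\ell\le\ell_0$. For $\ell>\ell_0$ we have $n\le2^{\ell/12}$, so (4) gives
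$$\|\tau_\ell\|=O(\ell^2n\Lambda)=O(\ell^22^{\ell/12}\Lambda)=O(2^{\ell/6}\Lambda).$$
Proposition 1 applies in both cases. ∎

### C. Lower Bound

The next theorem covers all dynamics, including those that signal through actions, share randomness, and know $T$, $p$ and all the action sets.

**Theorem 3.** *Partition the agents into non-empty sets $S_1,S_2,S_3$, and let $\gamma$ be the number of backbone edges joining different parts. Fix action sets with $M:=\prod_{i\in S_3}|A^i|\ge2$. Take $\mathrm{SW}=\sum_iu^i$ and any tolerances. For all dynamics and every $T$, there is a game satisfying Assumption 1, with a unique optimal equilibrium, in which*
$$\mathrm E[R_T]=\Omega\Big(\min\Big\{T,\;M+\frac{\kappa M}{b\gamma p}\Big\}\Big).$$

In the proof, $S_1$ and $S_2$ hold the payoff information, while $S_3$ takes the actions that matter. Information can then leave $S_1$ or $S_2$ only through the network.

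*Proof.* We use the lower bound for unique set disjointness [19], [20]. Alice holds $X$ and Bob holds $Y$, both subsets of an $M$-element set, with the promise that $|X\cap Y|\le1$. There is an absolute constant $c_0>0$ such that every public-coin protocol that decides whether $X\cap Y=\varnothing$, with error at most $1/3$, uses at least $c_0M$ bits in the worst case.

Let $Z=\prod_{i\in S_3}A^i$, and write $z$ for the part of $a$ played by $S_3$. Fix agents $x\in S_1$ and $y\in S_2$. For $X,Y\subseteq Z$, define a game as follows.

- Agents in $S_3$ always receive 0.
- Each agent in $S_1\cup S_2$ receives $1/(2n)$ if it plays its first action, and 0 otherwise.
- In addition, $x$ receives $1/4$ if $z\in X$, and $y$ receives $1/4$ if $z\in Y$.

All these games satisfy Assumption 1. Suppose that $X\cap Y=\{z^*\}$. The profile consisting of $z^*$ and first actions gives every agent its largest payoff. It is a Nash equilibrium and the unique welfare maximizer. Every stage contributes non-negative regret, and at least $1/4$ if $z_t\ne z^*$.

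Let $R$ be the largest value of $\mathrm E[R_T]$ over pairs with $|X\cap Y|=1$. For each such pair and each $\tau\le T$,
$$\mathrm E\,\#\{t\le\tau:z_t\ne z^*\}\le4R. \tag{8}$$
We derive three lower bounds on $R$.

*Search.* Take $X=Y=\{z^*\}$ with $z^*$ uniform, and fix all other randomness. Until $z^*$ is first played, the run coincides with the run for $X=Y=\varnothing$. So $z^*$ is played within $\tau$ stages with probability at most $\tau/M$. With $\tau=\min\{T,\lfloor M/2\rfloor\}$, (8) gives
$$R\ge\tfrac18\min\{T,\lfloor M/2\rfloor\}. \tag{9}$$

*Waiting.* Keep the same distribution and take $\tau=\min\{T,\lceil\kappa/(2\gamma p)\rceil\}$. At most $(\tau-1)/\kappa$ exchanges precede stage $\tau$. With probability at least $1/2$, no edge between parts is active in any of them. Given this event, $z_1,\dots,z_\tau$ are independent of $z^*$, so each differs from $z^*$ with probability at least $1/2$. By (8),
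$$R\ge\tfrac1{16}\min\Big\{T,\frac\kappa{2\gamma p}\Big\}. \tag{10}$$

*Communication.* Suppose that $M\ge4/c_0$, and put
$$\tau=\min\Big\{T,\Big\lceil\frac{c_0\kappa M}{48\,b\gamma p}\Big\rceil\Big\}.$$
We claim that $R>\tau/24$. Assume otherwise.

Alice and Bob use public coins to generate the graphs and all the agents' randomness. Alice simulates $S_1\cup S_3$ and sends Bob every word delivered out of $S_1$. Bob simulates $S_2\cup S_3$ and sends Alice every word delivered out of $S_2$.

By induction on the stage, this simulation is exact. Both players know all the words received by $S_3$, and its payoffs are zero, so both know $z_t$ and the words that $S_3$ sends. The payoffs in $S_1$ depend only on $X$, $z_t$ and the actions in $S_1$, so Alice can compute them. The same holds for Bob and $S_2$.

The expected number of bits sent before stage $\tau$ is at most
$$2b\gamma p(\tau-1)/\kappa\le c_0M/24.$$
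The players abort and answer "disjoint" if this number would exceed $c_0M/4$. By Markov's inequality, this has probability at most $1/6$. Otherwise they draw a public uniform $t\in\{1,\dots,\tau\}$ and use two more bits to test whether $z_t\in X\cap Y$. They answer "intersecting" exactly when it is.

The protocol never errs on disjoint sets. When $|X\cap Y|=1$, (8) bounds its error by $1/6+4R/\tau\le1/3$. It uses at most $c_0M/4+2<c_0M$ bits, which is a contradiction. This proves the claim.

The claim gives $R=\Omega(\min\{T,\kappa M/(b\gamma p)\})$ when $M\ge4/c_0$, and (10) gives the same bound when $M<4/c_0$. Averaging this bound with (9) proves the theorem. ∎

Let $R^*_T$ be the minimax expected regret over all $n$-agent games with $N\ge2$ profiles that satisfy Assumption 1, for $\mathrm{SW}=\sum_iu^i$ and any fixed tolerances.

**Corollary 1.** *Let $n\ge3$.*

*(i) On the complete backbone, if $N\ge bn\log n$, then for all $T$, $p$ and $\kappa$,*
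$$R^*_T=\Theta\Big(\min\Big\{T,\;N+\frac{\kappa N}{bnp}\Big\}\Big).$$
*This also holds for any fixed action sets in which two agents have at most two actions each.*

*(ii) On any connected backbone, if $N\ge bn^3\log(nN)$, then $R^*_T$ lies between $\Omega(V)$ and $O(V\log n)$, where*
$$V=\min\Big\{T,\;N+\frac{\kappa N}{b\gamma_3p}\Big\}.$$

*Both statements also hold with $L_T$ in place of $R_T$.*

*Proof.* We have $R_T\le L_T\le T$ and $\gamma_3\le2n-3$. Under the stated conditions on $N$, the last terms in Theorems 1 and 2 are absorbed by the others. This gives the upper bounds.

For the lower bound in (i), let $S_1$ and $S_2$ each consist of one agent with at most two actions. Then $\gamma=2n-3$ and $M\ge N/4>1$. For (ii), take a partition attaining $\gamma_3$ and give every agent in $S_1\cup S_2$ a single action, so that $M=N$. Apply Theorem 3 in each case. ∎

### D. Noisy Payoffs

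Suppose now that each observed payoff is perturbed by independent, centered, $\sigma$-sub-Gaussian noise. Like [6], the next result uses the horizon and a gap for tuning.

**Corollary 2.** *Let the backbone be complete, let $A^{\rm eq}_\epsilon\ne\varnothing$, and let mean payoffs lie in $[0,1]$. Suppose that the maps $w^ig^i$ have Lipschitz constants on $[0,1]$ that sum to at most 1. Suppose that the agents know $T$, $\sigma$ and a number $\Delta>0$ with two properties: every suboptimal equilibrium has loss at least $\Delta$, and at every non-equilibrium profile some agent $i$ can gain at least $\epsilon^i+\Delta$ by deviating. Then there are dynamics with*
$$\mathrm E[L_T]=O\Big(N+\frac{N\sigma^2\log(nNT)}{\Delta^2}+\frac{\kappa N}{bnp}+\frac{\kappa\log n}p\Big).$$

*Proof.* Each agent records $J=\max\{1,\lceil50\sigma^2\Delta^{-2}\ln(2nNT)\rceil\}$ sweeps, averages them, and clips the averages to $[0,1]$. The agents run Algorithm 1 on this empirical game, with tolerances $\epsilon^i+\Delta/2$ and with the first term of (3) replaced by $JN$. If no equilibrium is reported, they use $\alpha_0$ as the candidate.

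The empirical game satisfies (1), and the bounds on frame lengths do not depend on its entries. Hence the right side of (6) has expectation $O(\Lambda)$ for the modified $\Lambda$.

With probability at least $1-1/T$, all $nN$ averages are within $\Delta/5$ of their means. On this event, deviation gains and welfare differences have errors of at most $2\Delta/5$. The empirical and true equilibrium sets then coincide, and an equilibrium with true loss $x\ge\Delta$ has empirical loss at least $3x/5$. The true loss of every profile is thus at most $5/3$ times its empirical loss, whose total is bounded by (6). The complementary event contributes at most 1 to $\mathrm E[L_T]$. ∎

## V. NUMERICAL EXAMPLES

The following figures evaluate the parameter dependence of the bounds. They are not simulation results, and they omit absolute constants, which we have not optimized.

Take seven agents with three actions each, as in the experiments of [6], on $G(7,0.2)$ with table depth $m=3$. The coefficient of $\log T$ in [6] contains the factors $N^2\approx4.8\times10^6$ and $1/q_m^2\approx5.5\times10^3$. With the same tables, (3) gives $\Lambda\approx2187+535\kappa$ at every horizon. With twenty agents and the same $p$ and $m$, the factor $1/q_m^2$ grows to about $7\times10^{11}$, while our network factor $1/(bnp)$ falls to $1/12$.

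For a backbone example, join two cliques of $n/2$ agents by a single edge. Then $\gamma_2=1$ and $\gamma_3=n/2$. Sending one bit per profile across that edge takes about $\kappa N/(bp)$ stages. By Corollary 1, the minimax regret for large games is nevertheless within a factor $O(\log n)$ of that on the complete backbone.

## VI. CONCLUSION

Optimal equilibria can be learned over dynamic networks with expected regret that does not grow with the horizon. On Erdős–Rényi networks with short messages, the long-run minimax regret is the sum of a search cost $N$ and a communication cost $\kappa N/(bnp)$, up to absolute constants. On other backbones, the minimum three-way cut takes the place of $n$, up to a logarithmic factor.

Compared with [6], our agents store more, namely $N$ payoffs each, and their messages disclose quantized welfare shares. It remains open whether the same rates are attainable with small memory or less disclosure. We also leave open the $\log n$ gap in Corollary 1(ii), the rate on general backbones when every agent has at least two actions, and the exact network term when messages are very long or must be identical for all neighbors.
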